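# The Limits of Side-information in Semirandom Subgraph Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan showed that Belief Propagation (BP) finds a small hidden community at every signal-to-noise ratio $\lambda$, given cues of any positive reliability $\beta$. We determine how much of this survives when an adversary who sees the cues may add edges inside the community and delete edges elsewhere. Let $\kappa$ be the relative size of the community. With perfect cues, local algorithms have a sharp threshold: the fraction of the community that must be revealed is $(6-4\sqrt2)\,\kappa\log(1/\kappa)/\lambda$. With imperfect cues there is a sharp threshold at $\beta=1/2$. Below it, a few deletions make the graph useless to every local algorithm, whatever the number of cues and the value of $\lambda$. Above it, a fraction of order $\kappa\log(1/\kappa)/\lambda$ is necessary and sufficient. If the adversary may also add edges outside the community, we find the exact minimax error. For perfect cues its exponent is the one in the original upper bound.

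## 1 Introduction

### 1.1 Problem Motivation

A hidden community is a small set of nodes that is denser than the rest of a graph. Without further information, local algorithms find it only when a signal-to-noise ratio (SNR) $\lambda$ exceeds $1/e$. Kadavankandy et al. [1] proved that cues, which are nodes reported to lie in the community, remove this barrier. They do so even if most of the reports are wrong.

Two improvements suggest themselves. First, the error bounds of [1] use only the contribution of a node's cued neighbours, so a deeper look at the graph should give a smaller error from fewer cues. Second, one would like guarantees for graphs that do not follow the model exactly. On one of the real datasets in [1], BP loses to PageRank, and the authors attribute this to model mismatch.

We show how far these two improvements can be had together. We use the standard test of robustness, a *monotone* adversary, whose changes can only make the community stand out more.

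### 1.2 Previous works

The threshold $1/e$ for local algorithms is due to Montanari [2] and to Hajek, Wu and Xu [3]. Saad and Nosratinia [4] extended [1] to general node features. For bounded likelihood ratios they showed that the threshold becomes $1/(\Lambda e)$, where $\Lambda-1$ is a chi-squared divergence. Local algorithms with side-information for several communities are studied in [5, 6]. All these works assume the exact random model.

Our adversaries come from Feige and Kilian [7]. Moitra, Perry and Wein [8] proved that a monotone adversary shifts the detection threshold for two communities, and that recursive majority on trees withstands such an adversary. Steinhardt [9] and Brennan and Bresler [10] gave statistical and conditional computational lower bounds for semirandom dense subgraphs. Hopkins and Li [11] showed that BP on a tree tolerates adversarial flips at random leaves. Hopkins et al. [12] made BP robust in the block model by starting it from a semidefinite program. To our knowledge, none of these works determines how many cues, or how reliable, a local algorithm needs in a semirandom graph.

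We borrow several tools. It is folklore that equal expected degrees blind local algorithms when there are no cues (see [5]). Our adversary equalizes the graph conditionally on all that the cues reveal. It exposes nodes one at a time, as in the analysis of bootstrap percolation [13], and it uses the pinning argument of [14, 15]. Our positive results use an energy increment, as in [16].

### 1.3 Summary of Results

Let the community have $K=\kappa n$ nodes. There are about $\alpha K$ cues, of which a fraction $\beta$ are correct. Put
$$\ell=\log(1/\kappa),\qquad \mu=\alpha\beta\lambda\,\frac{1-\kappa}{\kappa}.$$
In the asymptotic regime of [1], and for every $\lambda>0$, the best local algorithm behaves as follows.

| Reliability | Monotone adversary | Adversary that may also add edges outside the community |
|---|---|---|
| $\beta=1$ | Sharp threshold at $\mu=(6-4\sqrt2)\ell$ | Counting cued neighbours is optimal |
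| $\frac12<\beta<1$ | Fails below $\mu=2\ell$, succeeds above $\mu=C_\beta\ell$ | The graph is useless |
| $\beta<\frac12$ | The graph is useless | The graph is useless |

So the guarantee of [1, Theorem 2] can be made robust to monotone changes when $\beta>1/2$, and cannot when $\beta<1/2$. Any fixed fraction of wrong cues multiplies the number needed by at least $3+2\sqrt2$.

For comparison, take $\beta=1$ and no adversary. As $\kappa\to0$ with $\mu$ fixed, the recursion of [1, Proposition 1] becomes $\mu^{(t+1)}=\mu+\lambda e^{\mu^{(t)}}$. This diverges as soon as $\mu>\log(1/(e\lambda))$, with no factor $\ell$.

### 1.4 Organization

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 constructs the adversary and proves the threshold for perfect cues. Section 5 treats imperfect cues and Section 6 the stronger adversary. Section 7 lists what remains open. The longer proofs are in the appendices.

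### 1.5 Notation and Nomenclature

Nodes of the community are *members*, and the others are *outsiders*. We identify a graph with its adjacency matrix. We write $\deg_H(i;X)$ for the number of $H$-neighbours of $i$ in $X$, $\mathbf 1_X$ for an indicator vector, and $\triangle$ for symmetric difference. Products of vectors are entrywise. $Q$ is the standard Gaussian tail function.

Limits are taken in the order $n\to\infty$, $b\to\infty$, $\kappa\to0$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to this iterated limit, while $o_n(\cdot)$ and "w.h.p." refer to $n\to\infty$ alone. The symbol $\lesssim$ hides a constant that depends at most on $\beta$.

## 2 Model and Problem Definition

We start from the model of [1]. The set $S\subset V=[n]$ is uniform of size $K=\kappa n$, with $\kappa\le1/3$, and $\sigma=\mathbf 1_S$. Given $S$, the edges of $G$ are independent. They have probability $p=a/n$ inside $S$ and $q=b/n<p$ elsewhere. The SNR $\lambda=K^2(p-q)^2/((n-K)q)$ is fixed. Hence $\rho=p/q\to1$ as $b\to\infty$, and
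$$\theta^2:=\frac{(p-q)^2}{q}=\frac{\lambda(1-\kappa)}{\kappa^2n}.$$

Let $\alpha\in(0,1)$ and $\beta\in(0,1]$. Independently, each member joins the cue set $C$ with probability $\alpha\beta$, and each outsider with probability $\alpha\kappa(1-\beta)/(1-\kappa)$. Write $c=\mathbf 1_C$. We keep $\beta$ fixed and allow $\alpha$ to depend on $\kappa$. Note that $\mu=\theta^2\alpha\beta K$.

An adversary sees $(G,S,C)$ and produces a graph $H$. The detector sees $(H,C)$.

1. A **monotone adversary** must keep $H_{ij}\ge G_{ij}$ for $i,j\in S$, and $H_{ij}\le G_{ij}$ for all other pairs.
2. A **Feige–Kilian (FK) adversary** may in addition add edges between outsiders.

The *type* of a node at radius $t$ is the isomorphism class of its rooted $t$-hop neighbourhood in $H$, with the cues marked. An algorithm with output $\widehat S$ is **local** if, for some $t$ independent of $n$, nodes of the same type have the same value of $\mathbb P(i\in\widehat S\mid H,C)$. This value may depend on global statistics of the input. The class contains the local tests of [2]. It also contains both algorithms of [1] with any fixed number of iterations, including their final ranking step with ties broken at random.

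The minimax error is
$$\mathcal E=\inf_{\text{local algorithms}}\ \limsup_{n\to\infty}\ \sup_{\text{adversaries}}\frac{\mathbb E|S\triangle\widehat S|}{K},$$
written $\mathcal E_{\rm mon}$ or $\mathcal E_{\rm FK}$. The radius may depend on $b$ and $\kappa$. The empty output shows that $\mathcal E\le1$. We say that local algorithms *succeed* if $\lim_{\kappa\to0}\limsup_{b\to\infty}\mathcal E_{\rm mon}=0$. They *fail* if $\lim_{\kappa\to0}\liminf_{b\to\infty}\mathcal E_{\rm mon}=1$.

## 3 A Local Algorithm for Detection under Monotone Changes

The algorithm first sorts the nodes by their neighbourhoods. It then looks for a union of classes to which many nodes are densely attached.

> **Algorithm 1.** Let $d=\lceil2b\rceil$ and $t_f=d^2$.
>
> 1. Call a node *heavy* if its degree in $H$ exceeds $d$, and *light* otherwise. Its initial colour records this and whether it is a cue.
> 2. Repeat $t_f$ times: each light node appends to its colour the multiset of its neighbours' colours.
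> 3. For each union $X$ of colour classes with $K/2\le|X|\le2K$, compute $Z(X)=\{i:\deg_H(i;X)\ge\frac{p+q}2|X|\}$.
> 4. Output a largest $Z(X)$, or the empty set if there is no such $X$.

The algorithm is local. The number of colours is bounded in terms of $b$, so the running time is linear in the size of $H$, with a very large constant.

The noise in $G$ enters the analysis through the matrix
$$D=\frac{G-q\mathbf 1\mathbf 1^{\mathsf T}}{p-q}-\sigma\sigma^{\mathsf T}.$$
Let $\zeta=\kappa^{10}$ and $N=C_0\ell/\theta^2$, where $C_0$ is a large absolute constant. Then $N=K\kappa^{1+o(1)}$, and $N\ge\kappa^2n$ for small $\kappa$. Let $e_b=n/(p-q)$. Since $e_b/n^2\to0$ as $b\to\infty$, we may assume $e_b\le(\zeta n)^2$.

**Lemma 1.** *For small $\kappa$ and large $b$, the following holds w.h.p. for all monotone modifications $H$ at once. We can move at most $n/b$ nodes into $S$, and change $G$ on pairs containing them, so that $H$ is still a monotone modification, every heavy node is a member, and*
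$$|f^{\mathsf T}Dg|\le\sqrt{Nxy(x+y)},\qquad |f^{\mathsf T}D\mathbf 1_{C\cap S}|\le x\sqrt{N|C|} \tag{1}$$
*whenever $f,g\in[-1,1]^V$, $\|f\|_1\le x$, $\|g\|_1\le y$ and $x,y\ge\zeta n$.*

The proof is in Appendix A. Moving $n/b$ nodes does not affect the limiting error. Whenever we analyse Algorithm 1, we therefore assume that this has been done.

Let $u^t_i$ be the fraction of members in the colour class of $i$ after $t$ rounds. The vectors $u^t$ are projections of $\sigma$ onto nested subspaces, so $\sum_t\|u^{t+1}-u^t\|_2^2\le n$. Fix $t\in[1,t_f]$ with $\|u^{t+1}-u^t\|_2^2\le n/d^2$, and put
$$u=u^t,\quad v=\mathbf 1-u,\quad \xi=\sigma-u,\quad u(X)=\sum_{i\in X}u_i,\quad \mathcal V(X)=\sum_{i\in X}u_iv_i .$$
Call a set *visible* if it is a union of classes of round $t$. A visible set $X$ has $u(X)=|X\cap S|$ and $\|\xi\mathbf 1_X\|_1=2\mathcal V(X)$.

If $k_{ij}\in[-1,1]$ depends only on the round-$t$ colours of $i$ and $j$, then
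$$\sum_{i,j}\xi_ik_{ij}=0,\qquad\Big|\sum_{i,j}\xi_ik_{ij}H_{ij}\Big|\le n. \tag{2}$$
The identity is the definition of $u$. For the inequality, note that $\xi_i=0$ at heavy nodes. At a light node, $\sum_jk_{ij}H_{ij}$ is bounded by $d$ and is determined by the colour in round $t+1$. So the sum is at most $d\|u^{t+1}-u^t\|_1\le n$ in absolute value.

The next lemma is the main step. It uses edge weights whose total is forced by (2), and which every monotone change can only increase.

**Lemma 2.** *Let $X$ and $Y$ be visible.*

*(a) If $u_i+u_j\ge1$ for all $i\in Y$ and $j\in X$, then*
$$\mathcal V(Y)\,u(X)\le|(\xi\mathbf 1_Y)^{\mathsf T}D(u\mathbf 1_X)|+|(v\mathbf 1_Y)^{\mathsf T}D(\xi\mathbf 1_X)|+2e_b. \tag{3}$$

*(b) If $u\ge3/4$ on $X\cup Y$ and $|X|,|Y|\ge\zeta n$, then*
$$\frac1{p-q}\sum_{i\in Y,\,j\in X}(H_{ij}-p)\ge-4\sqrt{N|X||Y|(|X|+|Y|)}-4e_b.$$

*Proof.* All sums are over $Y\times X$.

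(a) Let $\phi_{ij}=\xi_iu_j+v_i\xi_j$. For $(\sigma_i,\sigma_j)=(1,1),(1,0),(0,1),(0,0)$, its values are
$$v_i,\qquad 0,\qquad 1-u_i-u_j,\qquad -u_j.$$
So $\phi\ge0$ inside $S$ and $\phi\le0$ elsewhere. Monotonicity and (2) give $\sum\phi_{ij}G_{ij}\le\sum\phi_{ij}H_{ij}\le2n$. Now substitute $G_{ij}=q+(p-q)(\sigma_i\sigma_j+D_{ij})$, and use $\sum\phi_{ij}=0$ and $\sum\phi_{ij}\sigma_i\sigma_j=\mathcal V(Y)u(X)$.

(b) Let
$$\phi_{ij}=\frac{\sigma_i+\sigma_j-1}{u_i+u_j-1}=1+\frac{\xi_i+\xi_j}{1-v_i-v_j}.$$
It has the same sign pattern, and its denominator is at least $1/2$. By (2) and monotonicity,
$$\sum(H_{ij}-p)\ge\sum\phi_{ij}(G_{ij}-p)-4n\ge(p-q)\sum\phi_{ij}D_{ij}-4n.$$
The last step uses $\phi_{ij}(\sigma_i\sigma_j-1)\ge0$. Finally,
$$\phi_{ij}=\big(\sigma_i\sigma_j-(1-\sigma_i)(1-\sigma_j)\big)\sum_{k\ge0}(v_i+v_j)^k.$$
Since $v\le1/4$, this is a combination of products $f_ig_j$ with $|f_i|,|g_j|\le1$ and total absolute coefficient at most $4$. Apply (1). ∎

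**Proposition 1.** *If $\mathcal V(V)=o(K)$, the output of Algorithm 1 satisfies $|S\triangle\widehat S|=o(K)$.*

*Proof.* Let $X$ be any set tried in step 3, and let $Y\subset Z(X)\setminus S$ with $N\le|Y|\le K$. We have $G\ge H$ in the rows of outsiders, so $\mathbf 1_Y^{\mathsf T}D\mathbf 1_X\ge|X||Y|/2$. By (1), $|Y|\lesssim N$. As $N=o(K)$, every $Z(X)$ contains $O(N)$ outsiders.

The set $X^*=\{u\ge3/4\}$ has $|X^*\triangle S|\le4\mathcal V(V)=o(K)$, so it is tried. Let $Y=X^*\setminus Z(X^*)$. If $|Y|\ge N$, Lemma 2(b) gives $|Y|K\lesssim K\sqrt{N|Y|}$, so again $|Y|\lesssim N$. Thus the output has at least $K-o(K)$ nodes, of which $O(N)$ are outsiders. ∎

**Remark.** Exhaustive search needs no cues. If $\widehat S$ is a $K$-set with the most edges in $H$, monotonicity shows that it has at least as many edges as $S$ in $G$. The first bound in (1), which Appendix A proves for the original $G$ and $S$, then gives $K^2-|\widehat S\cap S|^2\le2\sqrt{2NK^3}=o(K^2)$. So the failures in Theorems 1 and 2 are barriers for local algorithms, like the barrier $1/e$ that [1] removes.

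## 4 Asymptotic Error Analysis

We now construct the adversary. It concedes the nodes that it cannot hide, and makes all remaining edges uninformative.

In this construction the labels $\sigma_i$ are independent Bernoulli$(\kappa)$ variables. Appendix B transfers the result to $|S|=K$. In all lower bounds, $u_i$ denotes $\mathbb P(\sigma_i=1\mid\mathcal F)$, where $\mathcal F$ is the information exposed so far. As before $v_i=1-u_i$ and $\xi_i=\sigma_i-u_i$. The *odds* of $i$ are $w_i=u_i/v_i$.

**The exposure process.** Initially we expose $C$. In one application we also expose all pairs inside $C$, that is, whether each is an edge of $G$. Every node starts *closed* and has a finite cap $W_i$. The cap depends on $i$ only through $c_i$, and does not depend on $n$ or $b$. To *open* a node is to expose its label and all pairs containing it. As long as possible, open the first closed node $j$ that satisfies one of these conditions:

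- (A) $w_j>W_j$;
- (B) $\sum_i\operatorname{Cov}(\sigma_i,\sigma_j\mid\mathcal F)^2>\sqrt n$.

Opening $j$ lowers $\sum_i\operatorname{Var}(\sigma_i\mid\mathcal F)$ in conditional expectation by at least $\sum_i\operatorname{Cov}(\sigma_i,\sigma_j\mid\mathcal F)^2$. So rule (B) is used at most $\sqrt n$ times in expectation.

At the end, all closed nodes obey their caps, and the squared covariances sum to at most $n^{3/2}$. By Cauchy–Schwarz,
$$\mathbb E\Big|\sum_kh_k\xi_k\Big|\le n^{7/8}\quad\text{for every }\mathcal F\text{-measurable }h\in[-1,1]^V. \tag{4}$$
Each step depends only on what was already exposed. Hence, given $\mathcal F$ and $\sigma$, the unexposed pairs are still independent, with their original edge probabilities.

**Masking.** The adversary leaves exposed pairs alone. By independent deletions or additions, it gives each unexposed pair the edge probability
$$P_{ij}=T_{ij}+(p-T_{ij})\frac{\xi_i\xi_j}{v_iv_j}=\begin{cases}p,& i,j\in S,\\ T_{ij}-(p-T_{ij})w_j,& i\in S,\ j\notin S,\\ T_{ij}+(p-T_{ij})w_iw_j,& i,j\notin S.\end{cases} \tag{5}$$
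An FK adversary takes $T_{ij}=q$.

Suppose that $W_iW_j<1$ for every pair not exposed initially. Then we can instead take
$$T_{ij}=p-\frac{p-q}{1-w_iw_j}.$$
The third value in (5) becomes $q$. The second becomes $p-(p-q)(1+w_j)/(1-w_iw_j)\le q$. This adversary is monotone, and it only deletes edges between $S$ and $V\setminus S$.

In both cases $P_{ij}/q$ and $T_{ij}/q$ tend to $1$ uniformly as $b\to\infty$. The construction is therefore valid for large $b$, and it alters a vanishing fraction of the edges.

The monotone construction needs $w_iw_j<1$, which is the same as $u_i+u_j<1$. This is the complement of the hypothesis of Lemma 2(a), and it is the reason the two sides of our thresholds meet.

**Proposition 2.** *Against either adversary, every local algorithm satisfies*
$$\mathbb E|S\triangle\widehat S|\ge\mathbb E\sum_i\min(u_i,v_i)-o_n(n).$$

The proof is in Appendix B. It remains to show that few members are opened. Let $w_i^0$ be the odds of $i$ given $c_i$ alone.

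**Lemma 3.** *Let $M=\lceil\gamma n\rceil$, where $\gamma>0$ does not depend on $n$ or $b$. Let $A_i$ be the event that $i$ is selected under rule (A) while fewer than $M$ members are open. Put $M_i=M+\alpha\beta K$ if $i$ is a cue and the pairs inside $C$ are exposed initially, and $M_i=M$ otherwise. If $w_i^0<\infty$, then for every $r>0$, uniformly in $i$,*
$$\limsup_{b\to\infty}\limsup_{n\to\infty}\ \mathbb P(A_i\mid\sigma_i=1,c_i)\,e^{-r(r+1)\theta^2M_i/2}\le(w_i^0/W_i)^r .$$

*Proof.* Write $\mathbb P_x=\mathbb P(\cdot\mid\sigma_i=x,c_i)$. On $A_i$, the odds of $i$ exceed $W_i$ at the moment of selection. Summing over the possible moments gives $\mathbb P_0(A_i)\le(w_i^0/W_i)\mathbb P_1(A_i)$.

Generate the edges from $i$ to members in the order in which they are exposed, using independent coins. The coins have bias $p$ under $\mathbb P_1$ and $q$ under $\mathbb P_0$. All other labels, cues and edges have the same law under both measures.

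The event $A_i$ depends only on these other data and on the first $M$ coins. In the first case of the lemma, a further $|(C\cap S)\setminus\{i\}|$ coins are needed. This number is binomial with mean at most $\alpha\beta K$. So the likelihood ratio $L$ of the coins satisfies $\mathbb E_0L^{1+r}\le e^{M_i(\Phi-1)}$, where
$$\Phi=q\rho^{1+r}+(1-q)\Big(\frac{1-p}{1-q}\Big)^{1+r}.$$
Hölder's inequality gives $\mathbb P_1(A_i)^{1+r}\le\mathbb P_0(A_i)^r\,\mathbb E_0L^{1+r}$. Hence $\mathbb P_1(A_i)\le(w_i^0/W_i)^re^{M_i(\Phi-1)}$.

As $n\to\infty$, $n(\Phi-1)\to b\,[\rho^{1+r}-1-(1+r)(\rho-1)]$. As $b\to\infty$, this tends to $\frac{r(r+1)}2n\theta^2$. ∎

### 4.1 Detection Performance

**Theorem 1.** *Let $\beta=1$ and $\lambda>0$. Against a monotone adversary, local algorithms fail if $\limsup_{\kappa\to0}\mu/\ell<6-4\sqrt2$. They succeed, by Algorithm 1, if $\liminf_{\kappa\to0}\mu/\ell>6-4\sqrt2$.*

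*Proof.* For the lower bound, fix $s$ with $\limsup\mu/\ell<s<6-4\sqrt2$. Set every cap to $1/2$, so that the monotone construction applies. Let $M=\lceil s\ell/\theta^2\rceil=o(K)$.

Take $r=1+\sqrt2$. Then $(6-4\sqrt2)\,r(r+1)/2=r-1$, so
$$\eta:=r-1-s\,r(r+1)/2>0.$$
Uncued nodes have $w_i^0\le2\kappa$. By Lemma 3, the expected number of uncued members for which $A_i$ occurs is $O(K\kappa^{1+\eta})$.

The cues and rule (B) account for at most $\alpha K+o_n(n)$ open members w.h.p. Moreover $M-\alpha K\ge(s\ell-\mu)/\theta^2\ge\kappa K$ for small $\kappa$. By Markov's inequality, the probability that $M$ members are ever opened is $O(\kappa^\eta)$.

So in expectation $K-o(K)$ members stay closed. A closed node has $\min(u_i,v_i)=u_i$, and the expected sum of $u_i$ over closed nodes is the expected number of closed members. Proposition 2 now gives the lower bound.

The upper bound is proved in Appendix C. ∎

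## 5 Imperfect Side Information

**Theorem 2.** *Let $\lambda>0$, and let the adversary be monotone.*

1. *If $\beta<1/2$, then for every $\alpha$ and $\kappa$ we have $\mathcal E_{\rm mon}=1$ for all large $b$.*
2. *If $\beta<1$ and $\limsup_{\kappa\to0}\mu/\ell<2$, local algorithms fail.*
3. *If $\beta>1/2$, there is a constant $C_\beta$ such that local algorithms succeed, by Algorithm 1, whenever $\mu\ge C_\beta\ell$. In particular, they succeed for every fixed $\alpha>0$.*

*Proof.* (1) The initial odds are $\beta/(1-\beta)$ for a cue, and
$$\frac{\kappa(1-\alpha\beta)}{1-\kappa-\alpha\kappa(1-\beta)}$$
for any other node. Both are less than $1$. Take them as the caps. No node is opened, the monotone construction applies, and $\mathbb E\sum_i\min(u_i,v_i)=K$. Apply Proposition 2.

(2) Fix $s$ and $y$ with $\limsup\mu/\ell<s<2y<2$. Expose the pairs inside $C$ initially. Give the cues the cap $\kappa^{-y}$ and the other nodes the cap $\kappa^y/2$. Then $W_iW_j\le1/2$ on all remaining pairs, so the monotone construction applies. Let $M=\lceil1/\theta^2\rceil$.

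For an uncued member, Lemma 3 with $r=2/(1-y)$ bounds the probability of $A_i$ by $O(\kappa^2)$. For a cued member, choose $r>0$ so small that $\eta=r\big(y-s(1+r)/2\big)>0$. The bound is then $O(\kappa^\eta)$.

We have $K=O(M/\kappa)$ and $\alpha\beta K=\mu/\theta^2\le2\ell M$. By Markov's inequality, $M$ members are opened with probability $O(\kappa+\ell\kappa^\eta)$. So in expectation $K-o(K)$ uncued members stay closed. Closed uncued nodes have $u_i<1/2$, and Proposition 2 finishes the proof.

(3) See Appendix D. ∎

## 6 Arbitrary Background Graphs

The FK adversary controls the graph on the outsiders, which may for instance contain other dense communities. Here the minimax error can be computed for each fixed $\kappa$.

**Theorem 3.** *Fix $\kappa$, $\alpha$ and $\lambda$.*

1. *If $\beta=1$ and $\upsilon=\log\frac{1-\kappa}{\kappa(1-\alpha)}$, then*
$$\lim_{b\to\infty}\mathcal E_{\rm FK}=\frac{1-\kappa}{\kappa}\,Q\Big(\frac{\sqrt\mu}2+\frac{\upsilon}{\sqrt\mu}\Big)+(1-\alpha)\,Q\Big(\frac{\sqrt\mu}2-\frac{\upsilon}{\sqrt\mu}\Big). \tag{6}$$
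2. *If $\beta<1$, then $\mathcal E_{\rm FK}=1-\alpha\max(2\beta-1,0)$ for all large $b$. This is attained without looking at the graph.*

*Proof.* (1) In $G$, the number of cued neighbours of an uncued node is asymptotically Poisson. Its mean is $\alpha Kp$ for a member and $\alpha Kq$ for an outsider. As $b\to\infty$, its log-likelihood ratio tends in law to $\mathcal N(\pm\mu/2,\mu)$.

Output the cues, together with the nodes whose count in $H$ gives a log-likelihood ratio above $\upsilon$. The adversary can only raise the counts of members and lower those of outsiders. So the limiting error is at most (6).

For the converse, set all caps to a constant $W$, and let $M=\lceil(1+\varepsilon)\alpha K\rceil$. For an uncued node $i$, consider the following test. If the exposure process ends with $i$ closed and fewer than $M$ members open, guess $\mathbf 1(u_i>1/2)$. Otherwise guess $0$.

As in Lemma 3, this test depends on $\sigma_i$ only through $M$ coins. So the expected number of errors over uncued nodes, divided by $K$, is in the limit at least (6) with $(1+\varepsilon)\mu$ in place of $\mu$. The same expected number is at most
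$$\mathbb E\sum_i\min(u_i,v_i)+\sum_i\mathbb P(A_i,\ \sigma_i=1,\ c_i=0)+K\,\mathbb P(M\text{ members are opened})+o_n(n).$$
By Lemma 3 with $r=1$ and Markov's inequality, the two middle terms are in the limit at most $K/W$ times a constant independent of $W$. Apply Proposition 2, let $W\to\infty$, and then let $\varepsilon\to0$.

(2) Take the initial odds as the caps. No node is opened, and Proposition 2 gives $\mathcal E_{\rm FK}\ge(1-\alpha\beta)+\alpha\min(\beta,1-\beta)$. One of the outputs $C$ and $\emptyset$ attains this value. ∎

For fixed $\alpha$ and $\kappa\to0$, the expression (6) equals
$$\exp\Big(-\frac{\alpha\lambda(1-\kappa)}{8\kappa}+O(\ell)\Big).$$
This is the exponent in [1, Theorem 1]. In the exact model, the recursion of [1] shows that a second iteration improves it by a factor $1/\alpha$. By Theorem 3, no local algorithm keeps any of that gain against an FK adversary.

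## 7 Conclusions and Future Extensions

Against a monotone adversary, local algorithms need $(6-4\sqrt2)\kappa\log(1/\kappa)/\lambda$ of the community as perfect cues, and the critical reliability of imperfect cues is $1/2$. Against an FK adversary, the error exponent of [1] for perfect cues is optimal.

We have not settled the boundary case $\beta=1/2$, nor the exact constant for $1/2<\beta<1$. Our lower bounds hold for every fixed radius and use the adversary's knowledge of the cues. They make no claim about general polynomial-time algorithms. Algorithm 1 ends with a global selection step and is not practical. It would be useful to reach the same thresholds with a simple message-passing rule.

## Appendix A. Proof of Lemma 1

We first prove (1) for the original $G$ and $S$, with half of each right-hand side. Up to constant factors, we may assume that $x,y\le n$ are integers. The positive and negative parts of $f$ are convex combinations of indicators of sets of size at most $x$. There are at most $(en/x)^x\le e^{11\ell x}$ such sets. The same holds for $g$.

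Condition on $S$ and $C$, and let $f,g$ be such indicators. Apart from a diagonal term of size at most $a$, the quantity $(p-q)f^{\mathsf T}Dg$ is a sum of independent centred variables. They are bounded by $2$ and have total variance at most $2pxy\le4qxy$. By Bernstein's inequality, outside an event of probability $2e^{-12\ell(x+y)}$,
$$|f^{\mathsf T}Dg|\lesssim\sqrt{\ell\,xy(x+y)/\theta^2}+\ell e_b ,$$
with an absolute constant. The last term is negligible for large $b$, because $x,y\ge\zeta n$. A union bound gives the first inequality. For the second, $g=\mathbf 1_{C\cap S}$ is fixed. So the union is over $f$ alone, and $\ell x$ replaces $\ell(x+y)$.

Now let $B$ be the set of heavy outsiders. Their degrees in $G$ exceed $2b$. For $\Gamma\sim\mathrm{Poi}(b)$ we have $\mathbb E[\Gamma;\Gamma>2b]\to0$ as $b\to\infty$. So for large $b$, w.h.p. the $G$-degrees of all outsiders of degree above $2b$ sum to at most $n$. In particular $|B|\le n/(2b)$.

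Move $B$ into $S$, and replace $G$ by $H$ on the pairs meeting $B$. Then $H$ is still a monotone modification. The entries of $D$ change by at most a constant times $e_b$ in total absolute value. The same bound holds for the total absolute value of the columns indexed by $B$. So the left-hand sides of (1) change by at most a constant times $e_b$. The right-hand sides are at least $n^2$ times a positive constant independent of $b$, so the slack absorbs this change. ∎

## Appendix B. Proof of Proposition 2

Here only $n$ tends to infinity, and $b$ is large enough that $0\le P_{ij},T_{ij}\le2q$. Every graph on $V$ below can be coupled inside an Erdős–Rényi graph of constant mean degree. So the size of a ball of fixed radius around a uniform node has bounded second moment.

We will show that, for each radius $t$,
$$\mathbb E\sum_{\tau}\Big|\sum_{i\text{ of type }\tau}\xi_i\Big|=o_n(n). \tag{7}$$
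This suffices. Indeed $f_i=\mathbb P(i\in\widehat S\mid H,C)$ is constant on types, and
$$\mathbb E|S\triangle\widehat S|=\mathbb E\sum_i\big(u_i(1-f_i)+v_if_i\big)+\mathbb E\sum_i\xi_i(1-2f_i).$$

**A branching description.** Let $G_0$ be the graph of exposed edges. Set $P_{ik}=T_{ik}=0$ on exposed pairs and on the diagonal. By (5), $P_{ik}=T_{ik}+\gamma_{ik}\xi_i\xi_k$. Here $T$ and $\gamma$ are $\mathcal F$-measurable, and $n|\gamma_{ik}|$ is bounded because the caps are finite.

Given $\mathcal F$ and $\sigma$, define random rooted graphs $\mathcal T_j$ recursively. Start with a copy of the $G_0$-component of $j$, rooted at $j$. To the copy of each node $i$ in it, and for each $k\in V$, attach $\mathrm{Poi}(P_{ik})$ independent copies of $\mathcal T_k$ by edges to their roots.

Let $\Pi_j^s$ be the law of the radius-$s$ type of the root of $\mathcal T_j$. Define $\overline\Pi_j^s$ in the same way with $T$ in place of $P$. It is $\mathcal F$-measurable. Both constructions are dominated by attaching $\mathrm{Poi}(2b)$ copies with uniform roots. So the laws $\mathbb E\frac1n\sum_j\Pi_j^s$ and $\mathbb E\frac1n\sum_j\overline\Pi_j^s$ are tight in $n$.

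**The labels do not affect the types.** We claim that, for every $s$,
$$\mathbb E\sum_j\|\Pi_j^s-\overline\Pi_j^s\|_1=o_n(n). \tag{8}$$
For $s=0$ the two laws agree. Suppose that (8) holds for all radii $r<s$.

The radius-$r$ types of the graphs attached to a copy of $i$ form a Poisson process. Its intensities in the two constructions differ by
$$\sum_kP_{ik}\big(\Pi_k^r-\overline\Pi_k^r\big)+\xi_i\sum_k\gamma_{ik}\xi_k\overline\Pi_k^r .$$
The first term has expected norm $o_n(1)$, by induction. By (4), the second has expected absolute value $o_n(1)$ at each type. It is also dominated by a constant multiple of $\frac1n\sum_k\overline\Pi_k^r$. By tightness, its expected norm is $o_n(1)$ too.

Let $\varepsilon_i$ be the sum over $r<s$ of the norms of these differences. It is bounded, and $\mathbb E\varepsilon_i=o_n(1)$ uniformly in $i$. Let $B(j)$ be the radius-$s$ ball around $j$ in $G_0$. Coupling the Poisson processes at the nodes of $B(j)$ gives
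$$\sum_j\|\Pi_j^s-\overline\Pi_j^s\|_1\le2\sum_j\sum_{i\in B(j)}\varepsilon_i=2\sum_i\varepsilon_i|B(i)|.$$
Cauchy–Schwarz now proves (8).

**Comparison with $H$.** Given $\mathcal F$ and $\sigma$, explore the radius-$t$ balls of $H$ around two independent uniform nodes $I$ and $I'$. Replacing the Bernoulli edges at an explored node by Poisson edges costs at most $n(2q)^2$ in total variation.

The number of explored nodes is tight. So is the number of nodes within $G_0$-distance $2t+1$ of them. Since $P_{ik}\le2q$, the probability that a newly found unexposed edge ends at such a node is $o_n(1)$. The same holds for the probability that $I'$ is such a node. Hence the two balls can be coupled, with probability $1-o_n(1)$, to those of independent copies of $\mathcal T_I$ and $\mathcal T_{I'}$.

The second moment method, followed by (8) and (4), gives for each type $\tau$, in $L^1$,
$$\sum_{i\text{ of type }\tau}\xi_i=\sum_i\xi_i\Pi_i^t(\tau)+o_n(n)=\sum_i\xi_i\overline\Pi_i^t(\tau)+o_n(n)=o_n(n).$$
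Tightness lets us sum over $\tau$. This proves (7) for independent labels.

**Fixed community size.** Couple $(G,S,C)$ with an instance $(G',S',C')$ that has independent labels. We can arrange that $\mathbb E|S\triangle S'|\le\sqrt n$, and that cues and edges agree away from $S\triangle S'$.

The adversary samples the primed instance given the true one, and builds $H'$ from it. It outputs the graph $H$ that equals $H'$ on pairs avoiding $S\triangle S'$, and $G$ on all other pairs. This is a legal modification. By Cauchy–Schwarz, only $o_n(n)$ nodes lie within distance $t$ of $S\triangle S'$ in expectation. So (7) persists with the same $u_i$. ∎

## Appendix C. Finishing the proof of Theorem 1

We return to the notation of Section 3. Let $X_0=\{u\ge1/2\}$ and $x=u(X_0)$. Every visible set $A$ satisfies
$$x\ge\sum_{i\in A}(2u_i-1)=|A\cap S|-|A\setminus S|. \tag{9}$$

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. If $x\ge2C_1N$ and $\delta=C_1N/x$, then $\mathcal V(\{u\ge\delta\})\lesssim N$.*

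*Proof.* Apply (3) with $X=Y=X_0$, and let $y_0=\mathcal V(X_0)+N\le x$. The vectors $\xi\mathbf 1_{X_0}$ and $v\mathbf 1_{X_0}$ have $\ell^1$ norm at most $2y_0$. By (1), $\mathcal V(X_0)\,x\lesssim x\sqrt{Ny_0}$. Hence $\mathcal V(X_0)\le C_2N$, where $C_2$ does not depend on $C_1$.

Next take $X=\{v\le\delta\}\subset X_0$ and $Y=\{u\ge\delta\}$. If $C_1\ge2C_2$, then $u(X)\ge x-\mathcal V(X_0)/\delta\ge x/2$. With $y=\mathcal V(Y)+N$, we have
$$\|\xi\mathbf 1_Y\|_1\le2y,\quad\|u\mathbf 1_X\|_1\le x,\quad\|v\mathbf 1_Y\|_1\le y/\delta,\quad\|\xi\mathbf 1_X\|_1\le2C_2N.$$
So (3) and (1) give
$$\mathcal V(Y)\,x\lesssim y\sqrt{Nx}+x\sqrt{Ny}+Ny/\delta.$$
Dividing by $x$ gives $y\lesssim y/\sqrt{C_1}+\sqrt{Ny}$, with a constant independent of $C_1$. For large $C_1$ this forces $y\lesssim N$. ∎

Split a visible set $A$ according to whether $u\ge1/2$, $\delta\le u<1/2$ or $u<\delta$. On the second part $u\le2uv$, and on the third $u\le2\delta v$. Under the hypothesis of Lemma 4, this gives
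$$|A\cap S|\le x+O(N)+2\delta\,|A\setminus S|. \tag{10}$$

Since $6-4\sqrt2=2(\sqrt2-1)^2$, we can fix $r\in(\sqrt2-1,1)$ with $\mu\ge2r^2\ell$ for small $\kappa$. For $z\in[0,2]$, let $A_z$ consist of the heavy nodes and the nodes with
$$\deg_H(i;C)\ge\alpha Kq+z\sqrt{2\ell\,\alpha Kq}.$$
This set is visible, because $t\ge1$.

In the original graph, the empirical laws of the cue counts of outsiders and of members converge to $\mathrm{Poi}(\alpha Kq)$ and $\mathrm{Poi}(\alpha Kp)$. As $b\to\infty$, these become Gaussian laws $\sqrt\mu$ standard deviations apart. The adversary can only lower the first counts and raise the second. So for large $b$, w.h.p. and uniformly in $z\in[0,2]$,
$$|A_z\setminus S|\le n\kappa^{z^2},\qquad|A_z\cap S|\ge K\big(Q((z-r)\sqrt{2\ell})-\zeta\big). \tag{11}$$
Recall that $Q(h\sqrt{2\ell})=\kappa^{h^2+o(1)}$ uniformly for $h\in[0,2]$.

First take $z=\sqrt2$. Since $(\sqrt2-r)^2<1$, (9) and (11) give $x\ge K\kappa^{(\sqrt2-r)^2+o(1)}$. Thus $N=o(x)$, and Lemma 4 applies.

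We now show that $x\ge K-o(K)$. We may assume that $x\le K$, and write $x=K\kappa^{h^2}$ with $h\in[0,1]$. Put
$$\varepsilon=\frac{r-(\sqrt2-1)}2,\qquad z=\sqrt2\,h+\varepsilon\le2 .$$
Since $Nn=K^2\kappa^{o(1)}$, we have
$$\delta|A_z\setminus S|\le x\,\kappa^{z^2-2h^2+o(1)}\le x\,\kappa^{\varepsilon^2+o(1)}=o(x).$$
Also $z-r\le h-\varepsilon$, because $h\le1$. So (10) and (11) yield
$$Q\big((h-\varepsilon)\sqrt{2\ell}\big)\le(1+o(1))\,\kappa^{h^2}.$$
If $h\ge\varepsilon/2$, the left side is at least $\kappa^{(h-\varepsilon/2)^2+o(1)}\ge\kappa^{h^2-\varepsilon^2/4+o(1)}$, which is a contradiction. Hence $h<\varepsilon/2$. The left side then tends to $1$, so $x\ge K-o(K)$.

Finally, $\mathcal V(V)\le\mathcal V(X_0)+|S|-x=o(K)$, and Proposition 1 applies. All bounds hold w.h.p. for every adversary at once. The exceptional event contributes $o_n(n)$ to the expected error. ∎

## Appendix D. Finishing the proof of Theorem 2

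We use the notation of Section 3. Let $m=|C|$, $\gamma=2\beta-1>0$ and $\varepsilon=\sqrt{N/m}$. W.h.p. $\varepsilon^2\le2C_0/C_\beta$, so a large $C_\beta$ makes $\varepsilon$ as small as we need. The constants hidden in $\lesssim$ do not depend on $C_\beta$. Note that $m\ge N\ge\kappa^2n$, so $\zeta n/m\le\kappa^8$.

Let $X_\delta=\{j\in C:v_j\le\delta\}$. W.h.p.,
$$u(X_{1/2})\ge\sum_{j\in C}(2u_j-1)\ge\tfrac34\gamma m .$$
Define
$$\eta=\sqrt{\frac{\mathcal V(X_{1/2})+\zeta n}{m}},\qquad\omega=\frac{\mathcal V(C)}m+\eta\le1 .$$

Let $X=X_\delta$, where $\delta=1/2$ or $\eta\le\delta\le1/2$. Then $u(C\setminus X)\le2\omega m$. Indeed, the part outside $X_{1/2}$ contributes at most $2\mathcal V(C)$, and $X_{1/2}\setminus X$ is empty or contributes at most $\eta^2m/\delta\le\eta m$. So
$$\|u\mathbf 1_X-\mathbf 1_{C\cap S}\|_1\le2\mathcal V(X)+u(C\setminus X)\le4\omega m.$$
Using both parts of (1), we get
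$$|f^{\mathsf T}D(u\mathbf 1_X)|\lesssim\varepsilon m^2\Big(y+\sqrt{y\omega(y+\omega)}\Big) \tag{12}$$
whenever $f\in[-1,1]^V$ and $ym\ge\max(\|f\|_1,\zeta n)$. We now apply (3) three times, bounding its first term by (12) and its second by (1).

**Step 1: $X=Y=X_{1/2}$.** The vectors $\xi\mathbf 1_X$ and $v\mathbf 1_X$ have $\ell^1$ norm at most $2\eta^2m$. Since $\eta\le\omega\le1$, we obtain $\eta^2\lesssim\varepsilon\eta\omega+\kappa^8$. Hence
$$\eta\lesssim\varepsilon\omega+\kappa^4. \tag{13}$$
For small $\varepsilon$ and $\kappa$ this gives $\eta\le\gamma/4$. Consequently $u(X_\eta)\ge u(X_{1/2})-\eta m\ge\gamma m/2$.

**Step 2: $X=X_\eta$ and $Y=\{i\in C:u_i\ge\eta\}$.** Here
$$\|\xi\mathbf 1_Y\|_1\le2\omega m,\qquad\|v\mathbf 1_Y\|_1\le m,\qquad\|\xi\mathbf 1_X\|_1\le2\eta^2m.$$
So $\mathcal V(Y)/m\lesssim\varepsilon\omega+\kappa^8$. Also $\mathcal V(C\setminus Y)\le\eta m$. With (13), this gives $\omega\lesssim\varepsilon\omega+\kappa^4$. For small $\varepsilon$ we conclude that $\eta\le\omega\lesssim\kappa^4$.

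**Step 3: $X=X_\eta$ and $Y=\{i\in V:u_i\ge\eta\}$.** Take $ym=2\mathcal V(Y)+\zeta n\le n$ in (12), and use $\|v\mathbf 1_Y\|_1\le n$. After division by $m$, (3) becomes
$$\mathcal V(Y)\lesssim\varepsilon\,\mathcal V(Y)+\zeta n+n\sqrt\omega+n\eta.$$
So $\mathcal V(Y)\lesssim\kappa^2n$.

Finally, $\mathcal V(V\setminus Y)\le\eta n\lesssim\kappa^4n$. Therefore $\mathcal V(V)\lesssim\kappa K$, and Proposition 1 completes the proof. ∎

## References

[1] A. Kadavankandy, K. Avrachenkov, L. Cottatellucci and R. Sundaresan, "The power of side-information in subgraph detection," arXiv:1611.04847.

[2] A. Montanari, "Finding one community in a sparse graph," arXiv:1502.05680.

[3] B. Hajek, Y. Wu and J. Xu, "Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time," arXiv:1510.02786.

[4] H. Saad and A. Nosratinia, "Recovering a single community with side information," arXiv:1809.01738.

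[5] V. Kanade, E. Mossel and T. Schramm, "Global and local information in clustering labeled block models," arXiv:1404.6325.

[6] E. Mossel and J. Xu, "Local algorithms for block models with side information," arXiv:1508.02344.

[7] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *J. Comput. Syst. Sci.*, 2001.

[8] A. Moitra, W. Perry and A. S. Wein, "How robust are reconstruction thresholds for community detection?" arXiv:1511.01473.

[9] J. Steinhardt, "Does robustness imply tractability? A lower bound for planted clique in the semi-random model," arXiv:1704.05120.

[10] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," arXiv:2005.08099.

[11] S. B. Hopkins and A. Li, "Adversarially-robust inference on trees via belief propagation," arXiv:2404.00768.

[12] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer, "Optimal robust community detection," arXiv:2611.25157.

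[13] S. Janson, T. Łuczak, T. Turova and T. Vallier, "Bootstrap percolation on the random graph $G_{n,p}$," *Ann. Appl. Probab.*, 2012.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[16] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.
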